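# Changing Your Vote Between Rounds: What Is It Worth to a Manipulator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Some elimination elections collect one ranking from each voter, and others hold a fresh vote in every round. We ask how many single-ballot manipulators are needed to replace $k$ manipulators who may vote afresh, when the other voters keep their rankings. We prove that $(\lfloor m^2/4\rfloor+1)k$ suffice with $m$ candidates, for every scoring rule with non-constant vectors and any number of voters. For plurality, where we are comparing the exhaustive ballot with single transferable voting, this is the exact worst case for all $m\ge3$ and $k\ge1$. For veto, re-voting never helps, and no other scoring vector on four or more candidates has this property. For Borda, the worst case is $(4-2\sqrt3+o(1))mk$ when $k\ge m^2$. Finally, for $m\ge4$ and every rule whose vectors are the non-constant prefixes of one sequence, we determine the worst case within an absolute constant factor.

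## Introduction

Many elections remove the lowest scoring candidate and then count again. The organizer must decide whether to reuse the ballots or to collect new ones. Single transferable voting (STV) reuses them. The exhaustive ballot, familiar from the choice of Olympic host cities, collects new ones. For voters who report a fixed ranking, the two are the same. For a manipulator they are not. With a new ballot in each round, she can rescue a candidate now and abandon that candidate a round later. With a single ballot, her support stays where she put it.

Work on manipulating such rules has concentrated on computational hardness (Bartholdi and Orlin 1991; Narodytska, Walsh and Xia 2011; Davies, Narodytska and Walsh 2012). The last of these papers also gives an election in which a lone manipulator succeeds only by changing her vote. This shows that re-voting has some value, but not how much. Could a few allies make up for its loss? Could the number of allies needed grow with the electorate?

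We measure the value of re-voting in manipulators. We show that it is bounded independently of the electorate, and that the worst case depends strongly on the base rule. It is quadratic in the number of candidates for plurality and linear for Borda, whilst veto gives re-voters no advantage. No scoring rule rewards re-voting more than plurality. In an exhaustive ballot with five candidates, one manipulator can be worth seven STV manipulators, and never more.

## Background

A *scoring rule* $X$ has, for each $j\ge2$, a real vector $s^j_1\ge\dots\ge s^j_j$ with $s^j_1>s^j_j$. When $j$ candidates remain, a ballot gives $s^j_r$ points to the $r$th highest of them. Vectors that differ by a shift and a positive scaling are regarded as the same. Plurality uses $(1,0,\dots,0)$, veto uses $(1,\dots,1,0)$, and Borda uses $(j-1,\dots,0)$.

We use the two protocols of Davies, Narodytska and Walsh (2012). Both remove one lowest scoring candidate per round until one candidate is left.

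- In $eliminate(X)$, each manipulator submits one ballot. We call such a manipulator *ordinary*.
- In $sequential(X)$, each manipulator may submit a new ballot in every round. We call such a manipulator a *re-voter*.

In both protocols, the other voters have fixed rankings which the manipulators know. Votes are unweighted. Ties are broken by a priority order that is part of the election. Our proofs apply equally if the manipulators may break ties.

**Definition 1.** $K_X(m,k)$ is the least $K$ with the following property. In every election with $m$ candidates, if $k$ re-voters can make a candidate $p$ win, then so can some coalition of at most $K$ ordinary manipulators.

**Example 1.** Take plurality, break ties against the larger number, and consider these 11 ballots:
$$4:(1,2,3),\qquad 3:(2,3,1),\qquad 1:(3,1,2),\qquad 3:(3,2,1).$$
One re-voter can elect 1. She first votes for 2, so that 3 is eliminated. She then votes for 1, who wins the final on a 6–6 tie.

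Two ordinary manipulators cannot elect 1. Candidate 1 trails 3 by 4 to 7, so they must get 2 into the final. This takes a ballot headed by 2, and then 2 has at least 7 votes in the final against at most 6. Three ordinary manipulators succeed by voting for 2, 1 and 1.

We write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. The *natural ballot* is $(1,2,\dots,m)$. The *lead* that some ballots give $a$ over $b$ in a round is the score they give $a$ minus the score they give $b$.

## Manipulation

For upper bounds, we rename the candidates so that the re-voters eliminate $m,m-1,\dots,2$ and elect $p=1$. *Round $t$* is the round in which $[t]$ remains. We will build ballots by inserting the candidates in the order $1,2,\dots,m$. Once $t$ is inserted, the scores in round $t$ are settled.

**Lemma 1.** *Suppose that, for all $i<t\le m$, some ordinary ballots give $i$ at least the lead over $t$ in round $t$ that the re-voters gave. Then these ballots elect $p$. In particular, if $N$ ballots make every such lead at least $k(s^t_1-s^t_t)$, then $K_X(m,k)\le N$.*

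**Proof:** In round $t$, candidate $t$ still has the lowest total score, and no new candidate ties with it. So $t$ is still eliminated. For the second claim, one re-voter contributes at most $s^t_1-s^t_t$ to a lead. ∎

Our first result holds for all base rules. The construction looks neither at the scoring vectors nor at the other voters.

**Theorem 1.** *For every scoring rule $X$, $m\ge2$ and $k\ge1$,*
$$K_X(m,k)\le(\lfloor m^2/4\rfloor+1)k.$$

**Proof:** Let $N=(\lfloor m^2/4\rfloor+1)k$ and $y_t=k(m-t)$. Let $z_t(i,r)\le k$ be the number of re-voters who rank $i$ in the top $r$ in round $t$.

We build $N$ ballots so that, just after $t$ is inserted, every $i\le t$ heads at least $y_t$ of them. This holds for $t=1$, since $N\ge k(m-1)$.

Before we insert $t$, each $i<t$ heads at least $y_{t-1}=y_t+k$ ballots. Reserve $y_t+z_t(i,1)$ of these for $i$. At most $(t-1)y_t+k$ ballots are reserved in all. Since
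$$ty_t+k=k\big(t(m-t)+1\big)\le N,$$
at least $y_t$ are unreserved. Put $t$ at the top of exactly $y_t$ unreserved ballots, and at the bottom of all other ballots. This maintains the invariant.

Let $x_t(i,r)$ count our ballots that rank $i$ in the top $r$ in round $t$, and let $i,r<t$. We have $x_t(t,r)=y_t$ and $x_t(i,1)\ge y_t+z_t(i,1)$. For $r\ge2$ we have $x_t(i,r)\ge y_t+k$, because $i$ is in the top two of every ballot that it headed before the insertion. In all cases,
$$x_t(i,r)-x_t(t,r)\ \ge\ z_t(i,r)-z_t(t,r).$$
Multiply by $s^t_r-s^t_{r+1}\ge0$ and sum over $r<t$. The left side becomes our lead and the right side becomes the re-voters' lead. Lemma 1 applies. ∎

Lower bounds need more care, since ordinary manipulators might elect $p$ through a different elimination order. The next two lemmas let us exclude this.

A *signed profile* is an integer combination of ballots, with scores extended linearly. Adding one copy of each of the $m!$ ballots changes no lead on any set of candidates. So every signed profile has the same leads as some genuine profile. Given a signed profile $F$, a candidate is *$F$-lowest* in a set if it has minimum score when $F$ is restricted to that set.

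**Lemma 2.** *Let $C_m\supset\dots\supset C_1=\{p\}$ be sets of candidates with $C_j=C_{j-1}\cup\{e_j\}$ and $|C_j|=j$. Let $F$ be a signed profile on $C_m$ such that $e_j$ is $F$-lowest in $C_j$ for each $j\ge2$. Let $Z_j$ be any $k$ ballots on $C_j$. Then there is an election in which $k$ re-voters elect $p$ by casting $Z_m,\dots,Z_2$, and in which any set $V$ of at most $km^2$ ordinary ballots that elects $p$ satisfies the following.*

*(a) Each eliminated candidate is $F$-lowest among those remaining.*

*(b) If $e_j$ is eliminated from $C_j$, then in that round $V$ gives every $F$-lowest candidate at least the lead over $e_j$ that $Z_j$ gives.*

**Proof:** We first find a signed profile $Q$, with coefficients summing to $k$, that has the same scores as $Z_j$ on $C_j$ for every $j\ge2$. This is an exact, integer form of the independence of scores on nested sets found by Saari (1984).

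Start with $Q=Z_2$. Given $Q$ on $C_{j-1}$, append $e_j$ to each ballot. The coefficients of $Z_j-Q$ sum to zero, and any two ballots are connected by adjacent swaps. Hence the score vector of $Z_j-Q$ is an integer combination of vectors
$$(s^j_r-s^j_{r+1})(\mathbf 1_a-\mathbf 1_b),$$
where $\mathbf 1_a$ is the unit vector of candidate $a$. As $\mathbf 1_a-\mathbf 1_b=(\mathbf 1_a-\mathbf 1_{e_j})-(\mathbf 1_b-\mathbf 1_{e_j})$, the vectors with $b=e_j$ suffice. Each of these comes from the difference of two ballots that swap $a$ and $e_j$ in positions $r$ and $r+1$. Such a difference vanishes on $C_{j-1}$. We can therefore correct the scores on $C_j$ without affecting the smaller sets.

Let the other voters have the leads of $HF-Q$. Here $H$ is an integer so large that $-Q$ and $km^2$ further ballots cannot cancel any nonzero lead of $HF$ on any set. Break ties against $e_m$ first, then $e_{m-1}$, and so on.

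The ballots $Z_j$ cancel $Q$ on $C_j$, so the re-voters eliminate $e_m,\dots,e_2$. Property (a) follows from the choice of $H$. For (b), an $F$-lowest candidate ties with $e_j$ in $F$. Its total lead over $e_j$ is thus its lead in $V$ minus its lead in $Z_j$, and this must be non-negative. ∎

By Theorem 1, the limit $km^2$ is no restriction when we bound $K_X(m,k)$ from below. The next lemma adapts the pairwise construction of McGarvey (1953) to an arbitrary scoring rule.

**Lemma 3.** *Let $M$ be an antisymmetric integer matrix indexed by the candidates. There is a signed profile $F$ such that, in every set $S$ of at least two candidates, the $F$-lowest candidates are those $a$ that minimize the row sum $\sum_{b\in S}M(a,b)$.*

**Proof:** Let $G_{ab}$ be the sum of all ballots with $a$ immediately above $b$, minus the same ballots with $a$ and $b$ swapped. It vanishes on $S$ unless $a,b\in S$. In that case it affects only $a$ and $b$. With $j=|S|$, the pair occupies positions $r,r+1$ within $S$ equally often for $r=1,\dots,j-1$. So $a$ scores
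$$\kappa_j=(m-1)!\,(s^j_1-s^j_j)/(j-1)>0$$
and $b$ scores $-\kappa_j$. Let $F$ be the sum of $M(a,b)G_{ab}$ over unordered pairs. Each score on $S$ is then $\kappa_j$ times the row sum. ∎

## Sequential(plurality)

We now show that plurality attains the bound of Theorem 1. We can also say how the advantage accumulates. Suppose that the re-voters may replace their ballots in at most $c$ of the breaks between rounds. At other times their ballots transfer as in STV.

**Theorem 2.** *Let $m\ge3$, $k\ge1$ and $1\le c\le m/2$. Under plurality, the number of ordinary manipulators needed to replace $k$ re-voters who change their ballots on at most $c$ occasions is, in the worst case, exactly $(c(m-c)+1)k$. Consequently,*
$$K_{plurality}(m,k)=(\lfloor m^2/4\rfloor+1)k.$$

**Proof:** The last claim follows from the case $c=\lfloor m/2\rfloor$ and Theorem 1.

**Lower bound.** Let
$$F=\sum_{1<i<l\le m}\big[(i,l,1,\dots)-(i,1,l,\dots)\big],$$
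where the two ballots in each term have the same tail. Consider a set $S$ containing 1. A term moves one point from 1 to $l$ if $i\notin S$ and $l\in S$, and otherwise does nothing. So all candidates tie on each $[t]$, whilst 1 is the unique $F$-lowest candidate in every other set that contains it.

Apply Lemma 2 with $C_t=[t]$. For $t>m-c$, let all ballots in $Z_t$ be headed by $t-1$. For $t\le m-c$, let them be natural ballots. This uses at most $c$ changes. Note that $m-c\ge2$.

By (a), a successful coalition $V$ must eliminate $m,\dots,2$ in this order. Let $x_t(i)$ be the votes that it gives $i$ in round $t$. A surviving candidate never loses votes, so (b) gives
$$x_{t-1}(t-1)\ \ge\ x_t(t-1)\ \ge\ x_t(t)+k\qquad(m-c<t\le m).$$
Hence the loser of round $m-c$ has at least $ck$ votes from $V$. By (b), so do all $m-c$ candidates in that round, and candidate 1 has at least $ck+k$. Thus $|V|\ge(c(m-c)+1)k$.

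**Upper bound.** Let $N=(c(m-c)+1)k$. Let $z_t(i)$ be the re-voters' votes for $i$ in round $t$. Let $y_t$ be $k$ times the number of occasions used before round $t$ is counted. Then $y_t\le k\min(c,m-t)$, so
$$\sum_{i\le t}\big(y_t+z_t(i)\big)=ty_t+k\le N.$$
For $t\ge3$ and $i<t$, we also have $y_t+z_t(i)\le y_{t-1}+z_{t-1}(i)$. Indeed, either no ballot changes and $i$ loses no votes, or $y_{t-1}=y_t+k$.

We build $N$ ballots so that, after $t\ge2$ is inserted, each $i\le t$ heads at least $y_t+z_t(i)$ of them, with equality for $i=t$. Before the insertion, each $i<t$ already heads this many, by the last inequality or because $t=2$. Reserve these ballots. The displayed sum shows that enough remain for $t$ to head exactly $y_t+z_t(t)$. Put $t$ last in all the others. Lemma 1 applies. ∎

In particular, a manipulator who changes her vote just once can be worth $m$ ordinary manipulators.

## Sequential(veto)

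Veto lies at the other extreme. A veto manipulator can list the candidates in reverse order of elimination, an idea that also underlies the algorithm of Coleman and Teague (2007) for few candidates. With four or more candidates, any departure from veto gives re-voting some value.

**Theorem 3.** *$K_{veto}(m,k)\le k$ for all $m$ and $k$. Conversely, if $m\ge4$ and the $m$-candidate vector of $X$ is not veto, then there is an $\varepsilon>0$ such that $K_X(m,k)\ge(1+\varepsilon)k$ for all $k$.*

**Proof:** Under veto, the natural ballot gives every $i<t$ a lead of 1 over $t$ in round $t$. Lemma 1 gives the first claim.

For the converse, let $I=\{3,\dots,m-1\}$ and $h=|I|\ge1$. For $i\in I$, set
$$M(1,i)=h+2,\quad M(i,2)=1,\quad M(i,m)=h+1,\quad M(m,1)=h(h+2),\quad M(2,m)=h.$$
Entries not determined by antisymmetry are zero. Take $F$ from Lemma 3. All row sums on $[m]$ are zero. Consider any order that always removes an $F$-lowest candidate and does not begin with 1.

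▷ *Some $i\in I$ goes first.* Then 1 has the only negative row sum and goes next.

▷ *Candidate 2 goes first.* Then only the members of $I$ have negative row sums, so one of them goes. Now 1 has row sum $-(h+2)$ and all others have at least $-1$. So 1 goes.

▷ *Candidate $m$ goes first.* While $h'\ge1$ members of $I$ remain, each has row sum $-(h+1)$, candidate 2 has $-h'$, and 1 has a positive sum. So the members of $I$ go, in any order. Finally 1 and 2 tie.

We may thus apply Lemma 2 with $C_t=[t]$. Any successful coalition $V$ eliminates $m$ first and 2 last. Let $Z_m$ be $k$ copies of $(2,3,\dots,m-1,1,m)$, and let $Z_2$ be $k$ copies of $(1,2)$. The other $Z_t$ are arbitrary. By (b) in the final round, at least $k$ ballots of $V$ rank 1 above 2.

Write $s$ for the $m$-candidate vector, shifted so that $s_m=0$. As it is not veto, $s_1>s_{m-1}$. For a ballot that gives first round scores $v(\cdot)$, define
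$$\phi=\big(v(2)-v(m)\big)+\sum_{i=2}^{m-1}\big(v(i)-v(m)\big).$$
Every ballot has $\phi\le\phi^*=s_1+(s_1+\dots+s_{m-2})$, and the ballots in $Z_m$ attain this value.

A ballot with 1 above 2 does not attain it. Either $v(2)<s_1$, or else $v(1)=s_1$ and
$$\sum_{i=2}^{m-1}v(i)\le s_2+\dots+s_{m-1}<s_1+\dots+s_{m-2}.$$
There are finitely many ballots, so all such ballots have $\phi\le\phi^*-\eta$ for some $\eta>0$ independent of $k$. By (b) in the first round, the sum of $\phi$ over $V$ is at least $k\phi^*$. Hence $|V|\phi^*-k\eta\ge k\phi^*$, and we take $\varepsilon=\eta/\phi^*$. ∎

## Sequential(scoring rule)

We next look between these extremes. A *prefix rule* is given by one sequence $s_1>s_2\ge s_3\ge\cdots$, and uses $(s_1,\dots,s_j)$ when $j$ candidates remain. Plurality and Borda ($s_r=-r$) are prefix rules. So are the truncated rules of Davies, Narodytska and Walsh (2012) with $s_1>s_2$, such as the Heisman and Eurovision rules. Define
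$$A_j=\sum_{r\le j}(s_1-s_r),\qquad B_j=\sum_{r\le j}(s_r-s_j),\qquad R=\max_{2\le j\le m}\frac{jA_j}{B_j}.$$
Here $B_j$ is the number of points on one ballot when last place scores zero. $A_j$ is the same quantity for the *adjoint* vector $(s_1-s_j,\dots,s_1-s_1)$. The case $j=2$ shows that $R\ge2$.

**Theorem 4.** *For every prefix rule $X$, $m\ge4$ and $k\ge1$,*
$$kR/12\ \le\ K_X(m,k)\ \le\ 22\,kR.$$

**Proof:** Each bound has two steps.

**Lower bound: forcing the order.** Let $n=m-2$ and $W=3n$. The candidates are $[n]\cup\{a,b\}$, and $p=1$. Define an antisymmetric matrix by $M(i,l)=1$ for $1\le i<l\le n$ and
$$M(b,a)=4W,\qquad M(a,1)=2W,\qquad M(b,1)=-2,$$
$$M(a,i)=W,\qquad M(b,i)=W-2i\qquad(2\le i\le n).$$
Take $F$ from Lemma 3. Consider a set $T\cup\{a,b\}$ with $1\in T\subseteq[n]$. If $i$ is the $\rho$th smallest member of $T$, its row sum is
$$|T|+1-2W+2(i-\rho).$$
The row sum of $a$ is $(|T|-3)W$, and that of $b$ is positive. So when $|T|\ge2$, the $F$-lowest candidates are exactly those $i$ with $[i]\subseteq T$.

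When $T=[t]$ with $t\ge2$, all of $[t]$ are therefore $F$-lowest. If some $i$ with $1<i<t$ is removed at this point, then $t$ is never $F$-lowest again while 1 remains, so 1 loses. When $T=\{1\}$, candidate $a$ is uniquely lowest, and then $b$ is. Hence the only order of $F$-lowest eliminations that elects 1 is $n,n-1,\dots,2,a,b$.

**Lower bound: counting points.** Apply Lemma 2 to this order. On $[t]\cup\{a,b\}$ with $t\ge2$, let every re-voter rank $t-1$ first and $t$ last. Suppose that $N$ ordinary ballots succeed, and let $x_t(i)$ be the score they give $i$ on $[t]\cup\{a,b\}$. By (b), for $i<t\le n$,
$$x_t(t-1)\ge x_t(t)+k(s_1-s_{t+2}),\qquad x_t(i)\ge x_t(t).$$
The first inequality implies that $N\ge k$.

Under a prefix rule, an elimination never lowers a survivor's score. So $x_{t-1}(t-1)\ge x_t(t-1)$. Let $u\le m$ and $1\le j\le u-3$. Chaining these inequalities from $x_{u-2}(u-2)\ge Ns_u$ gives
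$$x_j(j)\ge Ns_u+k(A_u-A_{j+2}).$$
On the other hand, $j\,x_j(j)\le\sum_{i\le j}x_j(i)\le N(s_1+\dots+s_j)$. Therefore
$$N\ \ge\ k\,\frac{j\,(A_u-A_{j+2})}{\sum_{r\le j}(s_r-s_u)}.\tag{1}$$
The denominator is at most $B_u$. Since $s_1-s_r$ is non-decreasing and is zero for $r=1$, we have $A_u-A_{j+2}\ge A_u(u-2-j)/(u-1)$. For $u\ge4$, the choice $j=\lfloor(u-2)/2\rfloor$ gives
$$N\ \ge\ k\,\frac{uA_u}{B_u}\cdot\frac{\lfloor(u-2)^2/4\rfloor}{u(u-1)}\ \ge\ \frac k{12}\cdot\frac{uA_u}{B_u}.$$
For $u\le3$ we have $uA_u/B_u\le u(u-1)\le6$, and $N\ge k$ is enough. Thus $N\ge kR/12$.

**Upper bound: the ballots.** Write $g_j=s_1-s_j$. We find at most $22R$ ballots that give every $i<j$ a lead of at least $g_j$ over $j$ in round $j$. Taking $k$ copies and applying Lemma 1 then finishes the proof. The plan is to put candidate $j$ in each position above the last about $\nu_j$ times, for a suitable $\nu_j$, without displacing earlier candidates too often.

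Let $\lambda=7R$ and $\beta_j=B_j/j$. Since $\beta_j+s_j$ is the mean of $s_1,\dots,s_j$, which is non-increasing in $j$,
$$\beta_i\ge\beta_j-(s_i-s_j)\qquad(i<j).\tag{2}$$
Set $\nu_1=\lambda$, and define $\nu_j$ for $j\ge2$ by
$$\nu_jB_j=\lambda\beta_j-7A_j.\tag{3}$$
Equation (3) also holds for $j=1$. The definition of $R$ gives $0\le\nu_j\le\lambda/j$.

Let $D_j$ be the power of two, possibly with negative exponent, such that $\lambda/j\le D_j<2\lambda/j$. Let $\Gamma_j$ be the set of integer multiples of $1/D_j$, so that $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$. Say that a set of reals has *density* $\nu$ if its number of points in every half-open interval of length $\ell$ is within 3 of $\nu\ell$.

We choose $\Sigma_i\subseteq\Gamma_i$ so that $\Sigma_i\cap\Gamma_j$ has density $\min(\nu_i,D_j)$ for all $j\ge i$. If $\nu_i=0$, take the empty set. Otherwise let $E$ be the power of two with $E<\nu_i\le2E$, and let $\theta=\nu_i/E-1$. Take
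$$\Sigma_i=\{h/E:h\in\mathbb Z\}\ \cup\ \{(h+\tfrac12)/E:\ h\in\mathbb Z,\ \lfloor(h+1)\theta\rfloor>\lfloor h\theta\rfloor\}.$$
In an interval of length $\ell$, the size of the first part is within 1 of $E\ell$, and that of the second is within $1+\theta\le2$ of $\theta E\ell$. So $\Sigma_i$ has density $\nu_i$. If $D_j\ge2E$, as is the case for $j=i$, then $\Sigma_i\subseteq\Gamma_j$. Otherwise $D_j\le E$ and $\Gamma_j\subseteq\Sigma_i$. In both cases the intersection has the required density.

Call a point $\xi$ *live* at step $j$ if $\xi\in\Gamma_j\cap[0,j)$. At most $\lceil2\lambda\rceil$ points are live at any step, and each point is live at consecutive steps. With a pool of $\lceil2\lambda\rceil$ ballots, we can therefore give each point a ballot of its own for as long as it is live. The ballot then returns to the pool.

At step $j=1,\dots,m$, for each $\xi\in\Sigma_j\cap[0,j)$, insert candidate $j$ at position $\lceil j-\xi\rceil$ in the ballot of $\xi$. Insert $j$ at the bottom of every other ballot.

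**Upper bound: the leads.** Fix round $j\ge2$, and subtract $s_j$ from each entry of the scoring vector. A candidate that is in the top $r$ of $c_r$ ballots then scores $\sum_{r<j}c_r(s_r-s_{r+1})$. Note that $B_j=\sum_{r<j}r(s_r-s_{r+1})$.

For $r<j$, candidate $j$ is in the top $r$ exactly in the ballots of the points in $\Sigma_j\cap[j-r,j)$. By (3), its score is at most
$$\nu_jB_j+3g_j=\lambda\beta_j-7A_j+3g_j.$$

Now take $i<j$. A point $\xi\in\Sigma_i\cap\Gamma_j\cap[0,i)$ is live from step $i$ to step $j$. In its ballot, all insertions at steps $i+1,\dots,j$ are below $i$, so $i$ stays in position $\lceil i-\xi\rceil$. With $\mu=\min(\nu_i,\lambda/j)$, candidate $i$ is thus in the top $r$ of at least $\mu\min(r,i)-3$ ballots. Its score is at least
$$\mu\sum_{r\le i}(s_r-s_j)-3g_j.$$
If $\mu=\nu_i$, we bound the sum below by $B_i$ and use (3) and (2). If $\mu=\lambda/j$, we bound it below by $B_j-j(s_i-s_j)$. Either way, the score of $i$ is at least
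$$\lambda\beta_j-\lambda(s_i-s_j)-7A_i-3g_j.$$
As $A_j-A_i\ge g_j$, the lead of $i$ over $j$ is at least $g_j-\lambda(s_i-s_j)$.

Finally, add $\lceil\lambda\rceil$ natural ballots. Each contributes $s_i-s_j$, so the lead is now at least $g_j$. We have used at most $3\lambda+2\le22R$ ballots. ∎

Evaluating $R$ gives the following, for every $k\ge1$.

| Prefix rule | $K_X(m,k)$ |
|---|---|
| A fixed truncated rule with $s_1>s_2$ | $\Theta(km^2)$ |
| Harmonic, $s_r=1/r$ | $\Theta(km^2/\log m)$ |
| $s_r=r^{-\gamma}$ for fixed $0<\gamma<1$ | $\Theta(km^{1+\gamma})$ |
| Borda | $\Theta(km)$ |
| $s_r=-2^r$ | $\Theta(k)$ |

## Baldwin's Rule

Baldwin's rule is $eliminate(Borda)$. Here the natural ballot gives every survivor a lead of at least 1, so Lemma 1 shows that $K_{Borda}(m,k)\le(m-1)k$. Large coalitions can do better. The right coefficient of $mk$ for them is $4-2\sqrt3\approx0.536$.

**Theorem 5.** *Let $m\ge4$. For every $k\ge1$,*
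$$K_{Borda}(m,k)\ge\big((4-2\sqrt3)m-O(1)\big)k.$$
*For every $k\ge m^2$,*
$$K_{Borda}(m,k)\le\big((4-2\sqrt3)m+O(\sqrt m)\big)k.$$
*The implied constants are absolute.*

**Proof:** Let $\alpha=(2-\sqrt3)m$. Then $\alpha>1$ and $(m-\alpha)^2=2\alpha m$.

**Lower bound.** In (1), take $s_r=-r$, $u=m$ and $j=\lfloor\alpha\rfloor$. This gives
$$\frac Nk\ \ge\ \frac{m(m-1)-(j+1)(j+2)}{2m-j-1}\ \ge\ \frac{m^2-\alpha^2}{2m-\alpha}-O(1)\ =\ 2\alpha-O(1).$$

**Upper bound.** Because of the bound $(m-1)k$, we may suppose that $m$ is large. For $1\le x\le m$, let
$$q(x)=1-\frac{((x-\alpha)^+)^2}{2\alpha x},\qquad b(x)=\frac{x\,q(x)}2.$$
Then $q(1)=1$, $q(m)=0$ and $-1/(2\alpha)\le q'\le0$. Also
$$1-b'(x)=\frac{\max(x,\alpha)}{2\alpha}.\tag{4}$$

Let $w=\lceil\sqrt m\rceil$. We draw a ballot using three independent choices.

1. Choose $e\in[m]$ with $\Pr(e\ge t)=q(t)$. Put $e+1,\dots,m$ at the bottom, in this order.
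2. Choose a uniform residue modulo $w$. Cut the list $1,\dots,e$ into blocks after each number with this residue.
3. List the blocks in their original order or in reverse order, each with probability $1/2$. Keep the order within each block.

For $i<l\le e$, the two candidates share a block with probability $(1-(l-i)/w)^+$. So $i$ is above $l$ with probability $\frac12+\frac12(1-(l-i)/w)^+$. Let $T(d)=\sum_{h=1}^d(1-h/w)^+$, which is non-decreasing and at most $w/2$. Given $e$, the expected Borda score of $i$ in a round $t\le e$ is
$$\frac{t-1}2+\frac{T(t-i)-T(i-1)}2.$$
For $i<t$, we bound the expected lead of $i$ over $t$ in round $t$, given $e$.

▷ *If $e\ge t$,* it is $\frac12\big(T(t-i)+T(t-1)-T(i-1)\big)\ge\frac12(1-1/w)$.

▷ *If $e=t-1$,* then $t$ is last, and $i$ scores one more than it does on $[e]$. The expected lead is at least $t/2-w/4$.

▷ *If $e<t-1$,* then $t$ is last and the lead is at least 1.

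Put $\delta=q(t-1)-q(t)\le1/(2\alpha)$. The overall expected lead is at least
$$\frac{q(t)}2\Big(1-\frac1w\Big)+\delta\Big(\frac t2-\frac w4\Big)+1-q(t-1)\ =\ 1+b(t-1)-b(t)-\frac{\delta(w+2)}4-\frac{q(t)}{2w}.$$
By (4), $1+b(t-1)-b(t)\ge\max(t-1,\alpha)/(2\alpha)$, which is at least $1/2$. The last two terms subtract at most
$$\varepsilon=\frac{w+2}{8\alpha}+\frac1{2w}=O(m^{-1/2}).$$
The expected lead is therefore at least $(1-2\varepsilon)(t-1)/(2\alpha)$.

The random choices have at most $2wm$ outcomes. Let $N=2\alpha(k+2wm)/(1-2\varepsilon)$. For each outcome of probability $\pi$, take $\lfloor N\pi\rfloor$ copies of its ballot. Each rounding reduces a lead in round $t$ by at most $t-1$, so every lead is at least $k(t-1)$. By Lemma 1, $K_{Borda}(m,k)\le N$. For $k\ge m^2$, we have $N=(2\alpha+O(\sqrt m))k$. ∎

## Other Related Work

Narodytska and Walsh (2013) and Fitzsimmons, Hemaspaandra and Hemaspaandra (2014) studied re-voting in two-stage elections. They asked how it changes the complexity of manipulation, rather than the size of the coalition. Durand's (2015) SVVAMP software treats the exhaustive ballot and STV as separate rules when testing an election for manipulability. Bag, Sabourian and Winter (2009) analysed repeated ballots when every voter is strategic. We know of no earlier bound on the ratio between the coalition sizes needed with and without re-voting.

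Berker et al. (2026) considered a different exchange rate: the number of truthful copies of a voter needed to match her best lie. This is $m-2$ for Borda, but grows linearly with the electorate for STV. We compare two kinds of strategic voter, and Theorem 1 shows that the electorate then drops out of the bound. Tomlinson, Ugander and Kleinberg (2023) counted the voters needed to produce many different STV winners as ballots are shortened. Their lower bounds add up round-by-round vote requirements, as does the last step of our lower bound for plurality.

## Conclusions

We have measured what manipulators gain from re-voting when the other voters keep their rankings. Under any scoring rule, each re-voter can be replaced by $\lfloor m^2/4\rfloor+1$ ordinary manipulators, and for $m\ge3$ plurality can require this many. Veto requires no extra manipulators. For prefix rules, the rate is determined up to a constant factor by the point totals of the rule and its adjoint. For Borda and coalitions of at least $m^2$ re-voters, it is asymptotic to $(4-2\sqrt3)m$.

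Several questions remain. First, our lower bounds are worst-case results. They use near ties and may use very many voters, so the rate in typical elections could be much smaller. Second, we have not determined the Borda constant for a single re-voter, nor which three-candidate vectors make re-voting worthless. Third, Theorem 4 covers prefix rules only, and a formula for arbitrary families of vectors is open. Finally, the same question can be asked of rules like Nanson's, which remove several candidates in one round.
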